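# On the reliability function of stochastic approximation

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask how reliably the root of a regression function on the unit interval can be located from sequentially chosen noisy observations. The function satisfies the usual sign condition. Its absolute value is at least a known $\mu>0$ outside a neighbourhood of the root which is negligible compared with the required accuracy $\varepsilon\le 1/7$. For $\varepsilon=e^{-kn+o(n)}$ and every $k\ge0$ we find the exact exponential order of the minimax probability of missing the root in a fixed time $n$.

In discrete time the observations must be at least as informative as a known symmetric binary experiment. This covers Gaussian errors and binary responses. In continuous time the noise is any continuous martingale with variance rate at most $\sigma^2$. With time measured in units of $\sigma^2/\mu^2$, the exponent is then $4/9-8k$ for $k\le1/162$ and $(1/\sqrt2-\sqrt k)^2$ for $1/162\le k\le1/2$.

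One Lyapunov function serves in both cases and for deterministic errors. It also gives the reliability function of the binary symmetric channel with noiseless feedback at all rates: the straight-line bound is attained.

**keywords:** stochastic approximation, stochastic Lyapunov method, error exponents, noisy binary search, feedback

**AMS-classification:** 62L20, 60F10, 94A24

### Contents

1. Introduction
2. Upper bounds for the error probability
3. Lower bounds for the error probability
4. The reliability function

References

A. On the convex penalty

## 1 Introduction

**1.** Let $R$ be an unknown function on $[0,1]$ which changes sign at a single point $x^\star\in(0,1]$. We call $x^\star$ the root, whether or not $R$ is continuous there. For given $\mu>0$ and $w\ge0$ we assume

**R.0** $\ (x-x^\star)R(x)>0$ for $x\ne x^\star$.

**R.1** $\ |R(x)|\ge\mu$ for $|x-x^\star|>w$.

No smoothness, monotonicity or upper bound is required. Following Melnikov and Valkeila [11], we describe the measurements by

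$$Y_t=\int_0^tR(\theta_{s-})\,da_s+m_t, \tag{1.1}$$

where $\theta$ is the design, $a$ is an increasing clock and $m$ is a martingale. The Robbins–Monro method [13] is the choice $d\theta=-\gamma\,dY$. In [11] its error is bounded by a random constant times a stochastic exponent, and it is pointed out that one problem admits many procedures and many such bounds.

We ask for the best bound that any procedure can have. By a *procedure* we mean a non-anticipating, possibly randomized, rule for choosing the design, together with a final estimate $\hat\theta$. Let $e_n(\varepsilon,w)$ be the minimax value of $P(|\hat\theta-x^\star|>\varepsilon)$ at time $n$. Suppose that

$$\varepsilon_n\le 1/7,\qquad n^{-1}\log(1/\varepsilon_n)\to k\in[0,\infty),\qquad w_n/\varepsilon_n\to0. \tag{1.2}$$

We prove that $-n^{-1}\log e_n(\varepsilon_n,w_n)$ has a limit $E(k)$, the *reliability function*, and we compute it.

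For a continuous deterministic clock, continuous noise with $d\langle m,m\rangle\le\sigma^2da$, and $n=\mu^2a_T/\sigma^2$, the answer is

$$E(k)=\begin{cases}4/9-8k,&0\le k\le 1/162,\\ (1/\sqrt2-\sqrt k)^2,&1/162\le k\le1/2,\\ 0,&k\ge1/2.\end{cases} \tag{1.3}$$

In discrete time, under condition **N** of subsection 2.2, the answer again consists of a segment and a curve tangent to it. The procedures which attain it use the noise level, $\mu$, $\varepsilon$ and $n$. They are not of Robbins–Monro form.

The second section constructs the Lyapunov function and applies it to deterministic and to random errors. The third section proves the lower bounds. The fourth combines the two and draws the consequence for channels with feedback. The appendix contains a convexity estimate.

**2.** For binary responses with a fixed error probability the problem goes back to Horstein [8] and to Burnashev and Zigangirov [4]. The bound usually quoted from [4] corresponds to $s=1/2$ in Theorem 2.2 below. In the normalization of (1.3) it gives the exponent $1/4-k$. Gretta and Price [7] found the sharp leading constant for monotone response probabilities when the confidence term is of smaller order than $\log(1/\varepsilon)$. Yu, Banerjee and Ritov [16] obtain superpolynomial accuracy at a jump of $R$ of unknown height.

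A root-finding procedure is a special block code with feedback, in which every transmitted bit says whether the message lies to the left of some point. For unrestricted codes on the binary symmetric channel, Dobrushin [5] proved the sphere-packing bound. Berlekamp [1] found the exponent at rate zero and the straight-line bound which joins it to the sphere-packing curve; see also [14] and [3]. Zigangirov [17] and Burnashev [2] constructed codes which are optimal at rate zero and above a critical rate. As far as we know, the exponent at the positive rates below that critical rate has remained undetermined.

Our contribution is the upper bound for the error probability. It reaches the straight line, it uses only measurements of $R$, and it holds uniformly over $R$ and over the noise. The lower bound follows the plan of [1] and [14]; we prove it in full because we need it for general laws and in continuous time.

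Several ingredients of the upper bound are borrowed. The entropy term in our Lyapunov function gives Gallager's function [6], and balancing a tilted posterior is the idea of [17] and [2]. Capped weights are familiar from online learning [15], and least favourable pairs from robust testing [9]. The new ingredient is a bounded convex penalty, used together with a cap of $1/3$ on one freely chosen cell.

## 2 Upper bounds for the error probability

### 2.1 Deterministic approximation

**1.** Divide $(0,1]$ into the intervals $((j-1)/M,\,j/M]$, $j=1,\dots,M$, and identify each with its index. A *grid* $\mathcal G$ is a partition of $\{1,\dots,M\}$ into at least two blocks of consecutive integers, called *cells*. An integer $b$ is a *node* of $\mathcal G$ if $b$ and $b+1$ lie in different cells. To measure at the node $b$ means to take $\theta=b/M$.

Fix $s\in(0,1]$ and $\delta\in(0,1/6]$, and put $A=200\,\delta^{-3}$. For a probability vector $\pi$ and a cell $J$, let $\pi(J)$ be the mass of $J$. Let $Q_\pi(J)$ be the mass of $J$ together with all cells to its left. Define the penalty

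$$G_{\mathcal G}(\pi)=A\sum_{J\in\mathcal G}(\pi(J)-\delta)_+^2\,\bigl(8+Q_\pi(J)^2\bigr).$$

Then $0\le G_{\mathcal G}\le9A$, whatever $M$ is. For positive weights $p=(p_1,\dots,p_M)$ and a cell $I\in\mathcal G$ put

$$\Phi_{\mathcal G,I}(p)=\max_{\pi:\ \pi(I)\le1/3}\exp\Bigl\{\sum_j\pi_j\log p_j-\frac1s\sum_j\pi_j\log\pi_j-G_{\mathcal G}(\pi)\Bigr\}. \tag{2.1}$$

Given a finite family of grids, our *Lyapunov function* is

$$\Phi(p)=\min_{\mathcal G,\ I\in\mathcal G}\Phi_{\mathcal G,I}(p).$$

We use repeatedly the Gibbs formula

$$\max_{\pi'}\Bigl\{\sum_j\pi'_j\log f_j-\frac1r\,\mathrm{KL}(\pi'\|\pi)\Bigr\}=\frac1r\log\sum_j\pi_jf_j^{\,r},\qquad r>0. \tag{2.2}$$

Two estimates follow directly from the definition:

$$e^{-9A}\sum_{j\notin I}p_j\le\Phi_{\mathcal G,I}(p)\le\Bigl(\sum_jp_j^s\Bigr)^{1/s}, \tag{2.3}$$

$$\Phi_{\mathcal G',I'}\le e^{9A}\,\Phi_{\mathcal G,I}\quad\text{if }I\subset I'. \tag{2.4}$$

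For the left side of (2.3), take $\pi$ proportional to $p$ outside $I$ and zero on $I$, and use $1/s\ge1$. For the right side, drop the cap and the penalty and use (2.2). For (2.4), note that the cap on $I'$ is the stronger constraint.

**2.** Introduce the power means and the parameter set

$$\varphi_{r,q}(\alpha,\beta)=\bigl(q\alpha^r+(1-q)\beta^r\bigr)^{1/r},\qquad \Theta=\bigl(\{s\}\times[\tfrac12-\delta,\tfrac12+\delta]\bigr)\cup\bigl(\{\delta\}\times[\tfrac13,\tfrac23]\bigr).$$

All our upper bounds rest on the next lemma. Either the mass can be split almost evenly, or a heavy cell is in the way. In the second case the split may be as uneven as $1:2$, but the penalty replaces the mean of order $s$ by an almost geometric mean.

**Lemma 2.1** *For every $p>0$ there are a node $b$ of one of the grids, a positive probability vector $\pi$ and a number $r$ with the following properties. With $q=\pi_1+\dots+\pi_b$ we have $(r,q)\in\Theta$, and for every vector $f>0$*

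$$\Phi(p_1f_1,\dots,p_Mf_M)\le\varphi_{r,q}(\bar f_+,\bar f_-)\,\Phi(p), \tag{2.5}$$

*where $\bar f_+=q^{-1}\sum_{j\le b}\pi_jf_j$ and $\bar f_-=(1-q)^{-1}\sum_{j>b}\pi_jf_j$.*

**Proof** Let $(\mathcal G,I)$ attain the minimum which defines $\Phi(p)$, and let $\Psi$ be the expression in braces in (2.1). By Lemma A.1 the penalty is convex and continuously differentiable. Hence $\Psi$ is strictly concave and has a unique maximizer $\pi$ under the cap. All $\pi_j$ are positive, because the cap admits positive vectors and $-x\log x$ has infinite slope at zero.

We first choose the node. Suppose that $\pi(I)=1/3$. The masses on the two sides of $I$ add up to $2/3$, so the larger lies in $[1/3,2/3]$. Let $b$ be the end of $I$ on that side and put $r=\delta$.

Suppose that $\pi(I)<1/3$. Then $\pi$ maximizes $\Psi$ without the cap. If some cell $J$ of $\mathcal G$ had $\pi(J)>1/3$, uniqueness would give $\Phi_{\mathcal G,J}(p)<\Phi_{\mathcal G,I}(p)$, contrary to the choice of $I$. So every cell has mass at most $1/3$. Take a cell $J$ containing a median of $\pi$. At one of its ends $b$ we have $|q-\frac12|\le\pi(J)/2\le1/6$. Put $r=s$ if $\pi(J)<2\delta$, and $r=\delta$ otherwise.

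In all cases $(r,q)\in\Theta$. When the rule gives $r=\delta$, the node is an end of a cell of mass at least $2\delta$.

Now let $\pi'$ satisfy the cap, and put $q'=\pi'_1+\dots+\pi'_b$. Optimality of $\pi$ gives $\langle\nabla\Psi(\pi),\pi'-\pi\rangle\le0$, and therefore

$$\Psi(\pi')\le\Psi(\pi)-s^{-1}\mathrm{KL}(\pi'\|\pi)-D_G(\pi',\pi),$$

where $D_G(\pi',\pi)=G_{\mathcal G}(\pi')-G_{\mathcal G}(\pi)-\langle\nabla G_{\mathcal G}(\pi),\pi'-\pi\rangle\ge0$. Denote by $\pi_\pm$ and $\pi'_\pm$ the conditional laws on $\{j\le b\}$ and $\{j>b\}$, and by $\mathrm{kl}$ the binary divergence. Then

$$\mathrm{KL}(\pi'\|\pi)=\mathrm{kl}(q'\|q)+q'\,\mathrm{KL}(\pi'_+\|\pi_+)+(1-q')\,\mathrm{KL}(\pi'_-\|\pi_-).$$

Since $1/s\ge1$, formula (2.2) with $r=1$, applied on each side of $b$, gives

$$\Psi(\pi')+\sum_j\pi'_j\log f_j\le\Psi(\pi)+q'\log\bar f_++(1-q')\log\bar f_--s^{-1}\mathrm{kl}(q'\|q)-D_G(\pi',\pi).$$

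The last two terms together are at most $-r^{-1}\mathrm{kl}(q'\|q)$. This is clear when $r=s$, and it follows from Lemma A.1 when $r=\delta$. By (2.2) the right side is at most $\Psi(\pi)+\log\varphi_{r,q}(\bar f_+,\bar f_-)$. Maximize over $\pi'$ and use $\Phi\le\Phi_{\mathcal G,I}$. □

**3.** Suppose that we are told only the sign of $R(\theta)$, counted as positive at $x^\star$, and that at most $\tau n$ of the $n$ reports are false. Put

$$k(\tau)=\sup_{0<\omega\le\sqrt5-2}\Bigl\{\log\frac2{1+\omega}+\tau\log\omega\Bigr\}.$$

**Theorem 2.1** *Assume* **R.0** *and* $0<k<k(\tau)$*. For all large $n$ the root can be located within $e^{-kn}$, whichever reports are false.*

**Proof** Choose $\omega\le\sqrt5-2$ for which the expression in braces exceeds $k$. Take $M=\lceil e^{kn}\rceil$, $s=1$, and the grid with one-point cells. Start from $p=(1,\dots,1)$. Measure at the node given by Lemma 2.1, and multiply by $\omega$ every weight which the report contradicts.

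Each step multiplies $\Phi$ by at most $\max\{(1+\omega)/2,\ \omega^{1/3}\}+\eta$, where $\eta\to0$ as $\delta\to0$. The maximum is $(1+\omega)/2$, because $(1+\omega)^3-8\omega=(\omega-1)(\omega^2+4\omega-1)\ge0$.

The interval containing $x^\star$ has final weight at least $\omega^{\tau n}$. If it is not the minimizing cell, then (2.3) gives

$$e^{-9A}\omega^{\tau n}\le M\bigl((1+\omega)/2+\eta\bigr)^n.$$

This is false for small $\delta$ and large $n$. □

**Remark 2.1** The function $k(\tau)$ is the known optimal rate for correcting a fraction $\tau<1/3$ of errors with feedback [1], [18]. We include Theorem 2.1 because it shows the method in its simplest form.

### 2.2 Stochastic approximation

**1.** A *reference law* is a probability measure $\nu\ne\delta_0$ on $\mathbb R$ with $\nu(-d\lambda)=e^{-\lambda}\nu(d\lambda)$. It is the law of the log-likelihood ratio in a symmetric experiment with two equivalent hypotheses. The laws under the two hypotheses have densities $f_+=1$ and $f_-=e^{-\lambda}$ with respect to $\nu$.

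At step $i$ we choose an $F_{i-1}$-measurable point $\theta_{i-1}$ and observe a real $F_i$-measurable score $\lambda_i$. Put $u_i=\operatorname{sign}(\theta_{i-1}-x^\star)$. Our assumption on the observations is

**N** $\ $ On $\{|\theta_{i-1}-x^\star|>w\}$, for every nonnegative, nonincreasing, convex function $g$,
$$\mathbf E\bigl(g(u_i\lambda_i)\mid F_{i-1}\bigr)\le\int g\,d\nu .$$

Nothing is assumed when $|\theta_{i-1}-x^\star|\le w$. In subsection 2.3 we derive **N** from **R.0** and **R.1** in the usual models. In discrete time, $e_n(\varepsilon,w)$ denotes the infimum over procedures of the supremum of $P(|\hat\theta-x^\star|>\varepsilon)$ over all roots and all observation mechanisms satisfying **N**.

Put

$$\Lambda(r,q)=\int\varphi_{r,q}(1,e^{-\lambda})\,d\nu,\qquad E_0(s)=-\log\Lambda(s,\tfrac12),\qquad B=-\log\int e^{-\lambda/3}d\nu,$$

and let $\Lambda_\delta=\max_\Theta\Lambda(r,q)$. The integrands are bounded by $1+e^{-\lambda}$, which is integrable.

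As $r\downarrow0$, the function $\Lambda(r,q)$ decreases to $\int e^{-(1-q)\lambda}d\nu$. The convergence is uniform for $q\in[1/3,2/3]$ by Dini's theorem. The limit is strictly convex in $q$ and symmetric about $1/2$, so its maximum on this interval is $e^{-B}$. Consequently

$$\lim_{\delta\to0}\Lambda_\delta=\exp\bigl(-\min\{E_0(s),B\}\bigr). \tag{2.6}$$

**2.** Suppose first that $u_i\lambda_i$ has exactly the conditional law $\nu$, with $u_i=1$ at the root. Use the grid with one-point cells and start from $p_j=1/M$. Measure at the node $b$ of Lemma 2.1. Multiply $p_j$ by $f_+(\lambda_i)$ for $j\le b$ and by $f_-(\lambda_i)$ for $j>b$.

By (2.5), $\Lambda_\delta^{-i}\Phi(p(i))$ is a supermartingale under the product measure $\nu^{\otimes n}$. At the end choose the minimizing cell $I$. The error probability averaged over the $M$ intervals is the $\nu^{\otimes n}$-integral of $\sum_{j\notin I}p_j(n)$. By (2.3),

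$$\text{average error probability}\ \le\ e^{9A}M^{1/s-1}\Lambda_\delta^n. \tag{2.7}$$

**3.** The same exponent can be reached uniformly in the root and in the observation mechanism.

**Theorem 2.2** *Let $s\in(0,1]$ and $\eta>0$. There are constants $C$ and $K$, depending only on $\nu$, $s$ and $\eta$, such that for all $n\ge1$ and $\varepsilon\in(0,1)$*

$$e_n(\varepsilon,\varepsilon/K)\le C\,\varepsilon^{1-1/s}\exp\bigl\{-n\bigl(\min\{E_0(s),B\}-\eta\bigr)\bigr\}.$$

**Proof** By (2.6) we may fix $\delta$ and $\eta'>0$ so that

$$\bar\Lambda:=(1+2\eta')\Lambda_\delta\le\exp\bigl(-\min\{E_0(s),B\}+\eta/2\bigr).$$

*(a) Reduction to finitely many scores.* For $(r,q)\in\Theta$ put

$$g_{r,q}(\lambda)=q\bigl(q+(1-q)e^{-r\lambda}\bigr)^{1/r-1}.$$

This function is positive, nonincreasing and log-convex, and $|(\log g_{r,q})'|\le1$. The function $\varphi_{r,q}$ is concave and homogeneous of degree one. Its tangent plane at $(1,e^{-\lambda})$ gives

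$$\varphi_{r,q}(\alpha,\beta)\le\alpha\,g_{r,q}(\lambda)+\beta\,g_{r,1-q}(-\lambda), \tag{2.8}$$

with equality at that point. Integrating the equality and using the symmetry of $\nu$, we get

$$\int g_{r,q}\,d\nu+\int g_{r,1-q}\,d\nu=\Lambda(r,q). \tag{2.9}$$

Let $\mathcal Y$ be the set of multiples of $1/\ell$ in $[-\ell,\ell]$, where $\ell$ is an integer. Let $[\lambda]$ be the point of $\mathcal Y$ nearest to $\lambda$, with ties broken towards zero. The ratio $g_{r,q}([\lambda])/g_{r,q}(\lambda)$ is at most $e^{1/\ell}$ for $|\lambda|\le\ell$, at most $1$ for $\lambda<-\ell$, and at most $(1+2e^{-r\ell})^{1/r}$ for $\lambda>\ell$. Fix $\ell$ so that it never exceeds $1+\eta'$.

Let $\mathcal P_+$ be the set of laws $P$ on $\mathcal Y$ with

$$\sum_yP(y)g_{r,q}(y)\le(1+2\eta')\int g_{r,q}\,d\nu\quad\text{for all }(r,q)\in\Theta,$$

and let $\mathcal P_-$ be its reflection under $y\mapsto-y$. These sets are compact and convex. By **N**, the conditional law of $[\lambda_i]$ lies in $\mathcal P_{u_i}$ when $|\theta_{i-1}-x^\star|>w$. By (2.8) and (2.9),

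$$\sum_y\varphi_{r,q}\bigl(P(y),P'(y)\bigr)\le\bar\Lambda\qquad(P\in\mathcal P_+,\ P'\in\mathcal P_-,\ (r,q)\in\Theta). \tag{2.10}$$

Mix the image of $\nu$ under $[\cdot]$ with a small uniform component. This shows that each of $\mathcal P_\pm$ contains a law giving every point mass at least some $\beta_0>0$.

*(b) The grids.* Choose an integer $L$ with $2L^{-1}\log(1/\beta_0)\le\eta/2$. Put $K=2^{L+2}L$ and $M=\lceil2^{L+1}L/\varepsilon\rceil$. Then $w=\varepsilon/K<1/M$.

Divide the $n$ steps into $L$ consecutive phases of at most $\lceil n/L\rceil$ steps. Phase $l$ uses two grids, whose nodes are

$$b\equiv l\pmod{2^lL}\qquad\text{and}\qquad b\equiv l+2^{l-1}L\pmod{2^lL}.$$

Let $\Phi_l$ be the Lyapunov function of this pair of grids. Every node of phase $l$ is congruent to $l$ modulo $L$, so different phases have no common node. The cells of the last phase have length at most $\varepsilon/2$ in $(0,1]$.

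A cell of phase $l$ has at most $2^lL$ elements, and the nodes of the two grids of phase $l+1$ together have spacing $2^lL$. So at most one of these nodes cuts the cell, and the cell lies inside a cell of one of the two new grids. By (2.4),

$$\Phi_{l+1}\le e^{9A}\Phi_l. \tag{2.11}$$

*(c) Backward induction.* Write $\mathcal P(j,b)=\mathcal P_+$ for $j\le b$ and $\mathcal P(j,b)=\mathcal P_-$ for $j>b$. We define compact convex sets $\mathcal A_i\subset[0,1]^M$ of error guarantees.

Let $\mathcal A_n$ be the convex hull of the vectors $(1_{\{j\notin I\}})_j$, where $I$ runs through the cells of phase $L$. Let $\mathcal A_{i-1}$ be the convex hull of the vectors $z$ of the form

$$z_j=\max_{P\in\mathcal P(j,b)}\sum_yP(y)z_j^y, \tag{2.12}$$

where $b$ is a node of the phase of step $i$ and $z^y\in\mathcal A_i$ for each $y\in\mathcal Y$. Put $v_i(p)=\min_{z\in\mathcal A_i}\langle p,z\rangle$. This function is continuous and nondecreasing in $p\ge0$. By (2.3), $v_n\le e^{9A}\Phi_L$.

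Let step $i$ belong to phase $l$, and suppose that $v_i\le c\,\Phi_l$ on positive vectors. Given $p>0$, take $b$, $\pi$ and $r$ from Lemma 2.1. The minimax theorem for a bilinear form on compact convex sets gives

$$v_{i-1}(p)\le\min_{(z^y)}\max_{(P_j)}\sum_{j,y}p_jP_j(y)z_j^y=\max_{(P_j)}\sum_yv_i\bigl((p_jP_j(y))_j\bigr),$$

where $P_j$ ranges over $\mathcal P(j,b)$. The $\pi$-averages $\bar P_\pm$ of the $P_j$ on the two sides of $b$ belong to $\mathcal P_\pm$. Apply (2.5) with $f_j=P_j(y)+\xi$, let $\xi\downarrow0$, and use (2.10):

$$v_{i-1}(p)\le c\,\Phi_l(p)\max_{(P_j)}\sum_y\varphi_{r,q}\bigl(\bar P_+(y),\bar P_-(y)\bigr)\le c\,\bar\Lambda\,\Phi_l(p).$$

With (2.11) we obtain $v_0\le e^{9AL}\bar\Lambda^n\Phi_1$. On probability vectors $\Phi_1\le M^{1/s-1}$, by (2.3). A second use of the minimax theorem gives $z(0)\in\mathcal A_0$ with

$$\max_jz_j(0)\le e^{9AL}\bar\Lambda^nM^{1/s-1}. \tag{2.13}$$

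*(d) The procedure.* Given $z(i-1)\in\mathcal A_{i-1}$, write it as a finite convex combination of vectors (2.12), and draw one of them with the corresponding probabilities. Measure at its node $b$ and put $z(i)=z^{[\lambda_i]}$. At the end draw a cell $I$ in the same way from $z(n)$, and let $\hat\theta$ be any point of the corresponding interval.

Let the $j$-th interval contain $x^\star$. The error probability is at most $\mathbf Ez_j(n)$. By (2.12), a measurement farther than $w$ from $x^\star$ does not increase the expectation of $z_j$. Any other measurement increases it by a factor of at most $\beta_0^{-1}$, since the right side of (2.12) is at least $\beta_0\max_yz_j^y$.

At most two nodes lie within $w$ of $x^\star$, and each belongs to at most one phase. Therefore

$$\mathbf Ez_j(n)\le\beta_0^{-2\lceil n/L\rceil}z_j(0)\le\beta_0^{-2}e^{\eta n/2}z_j(0).$$

Now use (2.13) and $M\le K/\varepsilon$. □

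### 2.3 Applications

**1.** We verify **N** in two discrete models. In both we assume **R.0** and **R.1**.

**Example 2.1 (Binary responses)** Let $y_i=\pm1$ have conditional mean $R(\theta_{i-1})$, and write $\mu=1-2p$ with $0<p<1/2$. Put $\lambda_i=y_i\log((1-p)/p)$. Condition **N** holds for the law with masses $1-p$ and $p$ at the points $\pm\log((1-p)/p)$. Here

$$E_0(s)=\Bigl(\frac1s-1\Bigr)\log2-\frac1s\log\bigl(p^s+(1-p)^s\bigr),\qquad B=-\log\bigl(p^{1/3}(1-p)^{2/3}+p^{2/3}(1-p)^{1/3}\bigr).$$

**Example 2.2 (Gaussian errors)** Let $y_i=R(\theta_{i-1})+\xi_i$, where $\xi_i$ is conditionally $N(0,\sigma^2)$. Put $h=\mu^2/\sigma^2$ and $\lambda_i=2\mu y_i/\sigma^2$. Condition **N** holds with $\nu=N(2h,4h)$. With $Z$ standard normal,

$$B=\frac{4h}9,\qquad E_0(s)=\frac h2-\log\mathbf E\bigl(\cosh(s\sqrt h\,Z)\bigr)^{1/s}.$$

The inequality $\cosh x\le e^{x^2/2}$ gives, for $h<1$,

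$$E_0(s)\ge\frac h2+\frac12\log(1-sh). \tag{2.14}$$

**2.** Consider now (1.1) on $[0,T]$ with a continuous deterministic clock. Let $m$ be a continuous local martingale with $d\langle m,m\rangle\le\sigma^2da$, and put $n=\mu^2a_T/\sigma^2$. In this model $e_n(\varepsilon,w)$ denotes the minimax error probability over all such $m$ and all Borel functions $R$ satisfying **R.0** and **R.1**. We define

$$E_0(s)=(1-s)/2,\qquad B=4/9. \tag{2.15}$$

**Theorem 2.3** *The bound of Theorem 2.2 holds in the continuous model, with the quantities (2.15) and with $C$, $K$ depending only on $s$ and $\eta$.*

**Proof** Hold the design constant on consecutive intervals on which $a$ increases by $h\sigma^2/\mu^2$. Take as the score $\lambda_i$ the increment of $2\mu Y/\sigma^2$ over the $i$-th interval.

When $|\theta_{i-1}-x^\star|>w$, we have $u_i\lambda_i\ge2h+X$, where $X$ is the increment of a continuous local martingale whose bracket grows by at most $4h$. By the Dambis–Dubins–Schwarz theorem [12, Chapter V], $X$ is a Brownian motion, independent of the past, stopped at a time not exceeding $4h$. Jensen's inequality then gives **N** with $\nu=N(2h,4h)$.

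Apply Theorem 2.2 to the $\lfloor n/h\rfloor$ intervals, with $\eta h/2$ in place of $\eta$. By (2.14) it suffices to fix $h$ small enough. □

**Remark 2.2** Theorem 2.3 applies to every continuous $R$ satisfying **R.0**, with $\mu$ any known lower bound for $|R|$ outside the $\varepsilon/K$-neighbourhood of the root. We claim optimality over the class defined by **R.1**, not for each such function separately.

## 3 Lower bounds for the error probability

We treat both kinds of time together. There are $M$ hypotheses, and for each $j$ a predictable sign $u_t(j)=\pm1$, which may be any functional of the past observations. Under the law $P_j$:

- in discrete time, $\lambda_t$ has conditional density $f_{u_t(j)}$;
- in continuous time, $dY_t=u_t(j)\,dt+dW_t$ on $[0,n]$, the law being given by Girsanov's theorem.

A test chooses one hypothesis at time $n$. Our bounds are uniform over signs and tests, so we may condition on any independent randomization.

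A root-finding procedure produces such a system. Take the roots $j/M$, and let $R$ equal $\mu$ on $[j/M,1]$ and $-\mu$ elsewhere. In discrete time use the reference laws, and in continuous time use Brownian noise and rescale. If $1/M>2\varepsilon$, an estimate within $\varepsilon$ of the root identifies $j$.

### 3.1 Three hypotheses

**Lemma 3.1** *For $M=3$, the sum of the three error probabilities is at least*

$$\beta(n):=\tfrac12\exp\{-nB-c(1+\sqrt n)\},$$

*where $c$ depends only on the model.*

**Proof** In discrete time let $T_\pm$ be the probability density $e^Bf_\pm^{2/3}f_\mp^{1/3}$. Put

$$d_1=\mathrm{KL}(T_+\|f_-),\qquad d_2=\mathrm{KL}(T_+\|f_+).$$

We have $\log(T_+/f_-)=B+2\lambda/3$ and $\log(T_+/f_+)=B-\lambda/3$. Under $T_+$ the score has finite variance and nonnegative mean. Hence

$$d_1+2d_2=3B,\qquad d_1\ge d_2.$$

In continuous time let $T_\pm$ stand for the drift $\pm1/3$. The divergence rates are $d_1=8/9$ and $d_2=2/9$, and they satisfy the same relations.

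We construct an auxiliary law $T$ for the observations. Let $c_j(t)$ be the accumulated conditional divergence of $T$ from $P_j$. Let $c_{(1)}\le c_{(2)}\le c_{(3)}$ be these quantities in increasing order.

In a first stage, if the three signs agree, $T$ uses the common law of the three hypotheses. Otherwise it uses $T_+$ or $T_-$ according to the majority sign. The increments of $(c_1,c_2,c_3)$ per unit time are then zero or a permutation of $(d_1,d_2,d_2)$. So $c_1+c_2+c_3\le3Bt$.

The first stage ends at the first time $\zeta\le n$ at which

$$c_{(2)}(\zeta)-c_{(1)}(\zeta)\ge(n-\zeta)(d_1-d_2). \tag{3.1}$$

In one discrete step each side of (3.1) changes by at most $d_1-d_2$. The left side therefore exceeds the right by at most $2(d_1-d_2)$ at time $\zeta$. In continuous time they are equal. Write

$$c_{(2)}=\tfrac13(c_{(1)}+2c_{(2)})+\tfrac13(c_{(2)}-c_{(1)}).$$

The first term is at most the mean of the three costs, so

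$$c_{(2)}(\zeta)\le\zeta B+(n-\zeta)(d_1-d_2)/3+d_1. \tag{3.2}$$

Let $j'$ and $j''$ be the hypotheses with the smallest and the second smallest cost at time $\zeta$. After $\zeta$, the law $T$ uses their common law when their signs agree, and $T_{u_t(j'')}$ otherwise. Then $c_{j'}$ grows at rate at most $d_1$, and $c_{j''}$ at rate at most $d_2$. By (3.1) and (3.2), both final costs are at most

$$c_{(2)}(\zeta)+(n-\zeta)d_2\le nB+d_1.$$

Consider the three processes $\log(dT/dP_j)-c_j$, stopping the one for the discarded hypothesis at $\zeta$. They are $T$-martingales with variance $O(n)$. By Chebyshev's inequality, with $T$-probability at least $1/2$, both $dP_{j'}/dT$ and $dP_{j''}/dT$ are at least $\exp\{-nB-c(1+\sqrt n)\}$ at time $n$. The test rejects at least one of $j'$ and $j''$. Integration with respect to $T$ proves the claim. □

### 3.2 Many hypotheses

**1.** Fix $s\in(0,1)$ and put $\rho=1/s-1$. In discrete time introduce the densities

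$$S=e^{E_0(s)}\bigl(\tfrac12f_+^s+\tfrac12f_-^s\bigr)^{1/s},\qquad V_\pm=S\,\frac{2f_\pm^s}{f_+^s+f_-^s}.$$

By symmetry $V_+$ and $V_-$ are probability densities. Put $\kappa(s)=\mathrm{KL}(V_+\|S)$. This is a positive continuous function of $s$. Since $V_\pm/S\le2$, the variable $\log(V_\pm/S)$ has finite variance under $V_\pm$.

In continuous time let $S$ stand for drift $0$ and $V_\pm$ for drift $\pm s$, so that $\kappa(s)=s^2/2$. In both cases put $D(s)=E_0(s)-\rho\kappa(s)$.

Write $S$ also for the law of the whole path with these steps, and $V_j$ for the law with steps $V_{u_t(j)}$. Let $\iota_j(t)=\log(dV_j/dS)$ at time $t$. Substitution gives

$$\frac{dP_j}{dV_j}\Big|_t=\exp\{\rho\,\iota_j(t)-tE_0(s)\}. \tag{3.3}$$

Under $V_j$, the process $\iota_j(t)-t\kappa(s)$ is a martingale with variance $O(t)$.

**Lemma 3.2** *Let $n^{-1}\log M\to k>0$ and put $\alpha=\min\{1,k/\kappa(s)\}$. The average error probability $\bar e_n$ of any sequence of systems and tests satisfies*

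$$\limsup_n\,-n^{-1}\log\bar e_n\le\alpha D(s)+(1-\alpha)B.$$

**Proof** Put

$$n_1=\min\bigl\{n,\ \lfloor(\log(M/8)-n^{2/3})/\kappa(s)\rfloor\bigr\},$$

so that $n_1/n\to\alpha$. Let $Z_j=dP_j/dS$ at time $n_1$. Arrange these likelihoods as $Z_{(1)}\ge Z_{(2)}\ge\cdots$, and let $\mathcal L$ be the set of the first two hypotheses.

The event $\Omega_j=\{|\iota_j(n_1)-n_1\kappa(s)|\le n^{2/3}\}$ has $V_j$-probability tending to one, uniformly in $j$. Moreover,

$$\frac1M\sum_jV_j(j\in\mathcal L,\ \Omega_j)\le\frac2M\,e^{n_1\kappa(s)+n^{2/3}}\le\frac14 .$$

Hence, by (3.3), for large $n$

$$\frac1M\sum_jP_j(j\notin\mathcal L)\ge\frac12\exp\{-n_1D(s)-\rho n^{2/3}\}. \tag{3.4}$$

Condition on the observations up to time $n_1$, and group the ordered hypotheses into consecutive triples. Lemma 3.1 applies to each triple on the remaining time interval. Therefore

$$\sum_jZ_j\,P_j(\text{error}\mid F_{n_1})\ge\beta(n-n_1)\sum_{l\le M/3}Z_{(3l)}\ge\frac{\beta(n-n_1)}3\sum_{j\notin\mathcal L}Z_j.$$

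Integrate with respect to $S$, divide by $M$, and use (3.4). □

## 4 The reliability function

**1.** In discrete time $E_0$ is continuous and strictly decreasing on $(0,1]$, with $E_0(1)=0$ and

$$E_0(0+)=-\log\int e^{-\lambda/2}d\nu>B>0.$$

So there is a unique $s^\star\in(0,1)$ with $E_0(s^\star)=B$. In continuous time (2.15) gives $s^\star=1/9$. Define

$$E(k)=\max_{s^\star\le s\le1}\Bigl\{E_0(s)-\Bigl(\frac1s-1\Bigr)k\Bigr\}. \tag{4.1}$$

In continuous time the maximum is attained at $s=\sqrt{2k}$ clipped to $[1/9,1]$. This gives (1.3).

**Theorem 4.1** *Consider the discrete model under* **N**, *or the continuous model of subsection 2.3. If (1.2) holds, then*

$$\lim_{n\to\infty}-\frac1n\log e_n(\varepsilon_n,w_n)=E(k).$$

*The limit is the same for every subclass which contains the step functions and the noise used in Section 3. In particular it is the same in Examples 2.1 and 2.2.*

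**Proof** For $s\ge s^\star$ we have $\min\{E_0(s),B\}=E_0(s)$. For every $K$ we have $w_n\le\varepsilon_n/K$ eventually. Theorems 2.2 and 2.3 therefore show that the lower limit is at least $E(k)$.

For the upper limit take $M=\lceil1/(2\varepsilon_n)\rceil-1\ge3$ in Section 3. If $k=0$, Lemma 3.1 gives the bound $B=E(0)$. Let $k>0$. We apply Lemma 3.2 in three cases.

- If $k\le\kappa(s^\star)$, take $s=s^\star$. Since $D(s^\star)=B-(1/s^\star-1)\kappa(s^\star)$, the bound is $B-(1/s^\star-1)k\le E(k)$.
- If $\kappa(s)=k$ for some $s\in(s^\star,1)$, the bound for this $s$ is $D(s)=E_0(s)-(1/s-1)k\le E(k)$.
- Otherwise $\kappa(s)<k$ on $[s^\star,1)$, by continuity. The bound is then $D(s)\le E_0(s)$, which tends to $0\le E(k)$ as $s\uparrow1$. □

**2.** Consider the memoryless channel whose output has density $f_\pm$ when the input is $\pm1$. A block code with noiseless feedback is exactly a system of signs $u_t(j)$ and a test, as in Section 3.

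**Theorem 4.2** *Let $\nu$ be a reference law, let $M\ge3$, and let $n^{-1}\log M\to k\in[0,\infty)$. The least average error probability of a block code with noiseless feedback, $M$ messages and length $n$ over this channel is $\exp\{-nE(k)+o(n)\}$. In particular, the binary symmetric channel with crossover probability $p\in(0,1/2)$ has reliability function (4.1), with $E_0$ and $B$ from Example 2.1.*

**Proof** The procedure leading to (2.7) is a code: message $j$ sends $+1$ when $j\le b$ and $-1$ otherwise. By (2.6) and (2.7) the exponent is at least $E(k)$.

The opposite inequality follows as in Theorem 4.1, because Lemmas 3.1 and 3.2 allow arbitrary predictable signs. For $k=0$, passing from three messages to the average over $M$ costs only the factor $1/M=e^{-o(n)}$. □

**Remark 4.1** Theorems 4.1 and 4.2 have the same exponent. At the exponential scale nothing is lost by asking only on which side of a point the root lies, or by not knowing $R$ beyond **R.0** and **R.1**.

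**Remark 4.2** The code in Theorem 4.2 is explicit, though it keeps $M$ weights. The uniform procedure of Theorem 2.2 is defined by backward induction, and we make no claim about its computational cost. We have not treated an unknown $\mu$, asymmetric reference experiments, or clocks with jumps of varying size.

## References

[1] E.R. Berlekamp, Block Coding with Noiseless Feedback, Ph.D. thesis, MIT, 1964.

[2] M.V. Burnashev, On the reliability function of a binary symmetrical channel with feedback, Problems of Information Transmission, 24 (1988), no. 1.

[3] M.V. Burnashev, On the reliability function for a BSC with noiseless feedback at zero rate, Problems of Information Transmission, 58 (2022).

[4] M.V. Burnashev and K.Sh. Zigangirov, An interval estimation problem for controlled observations, Problems of Information Transmission, 10 (1974), 223–231.

[5] R.L. Dobrushin, An asymptotic bound for the probability of error of information transmission through a channel without memory using feedback, Problemy Kibernetiki, 8 (1962), 161–168 (in Russian).

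[6] R.G. Gallager, A simple derivation of the coding theorem and some applications, IEEE Transactions on Information Theory, 11 (1965), 3–18.

[7] L. Gretta and E. Price, Sharp noisy binary search with monotonic probabilities, arXiv:2311.00840.

[8] M. Horstein, Sequential transmission using noiseless feedback, IEEE Transactions on Information Theory, 9 (1963), 136–143.

[9] P.J. Huber and V. Strassen, Minimax tests and the Neyman–Pearson lemma for capacities, Annals of Statistics, 1 (1973), 251–263.

[10] T.M. Cover and J.A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.

[11] A.V. Melnikov and E. Valkeila, A new look on the method of stochastic approximation, preprint, 1997.

[12] D. Revuz and M. Yor, Continuous Martingales and Brownian Motion, 3rd ed., Springer, 1999.

[13] H. Robbins and S. Monro, A stochastic approximation method, Annals of Mathematical Statistics, 22 (1951), 400–407.

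[14] C.E. Shannon, R.G. Gallager and E.R. Berlekamp, Lower bounds to error probability for coding on discrete memoryless channels I, II, Information and Control, 10 (1967), 65–103, 522–552.

[15] M.K. Warmuth and D. Kuzmin, Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension, Journal of Machine Learning Research, 9 (2008), 2287–2320.

[16] Y. Yu, M. Banerjee and Y. Ritov, The root finding problem revisited: beyond the Robbins–Monro procedure, arXiv:2508.17591.

[17] K.Sh. Zigangirov, Upper bounds for the error probability for channels with feedback, Problems of Information Transmission, 6 (1970), no. 2.

[18] K.Sh. Zigangirov, On the number of correctable errors for transmission over a binary symmetrical channel with feedback, Problems of Information Transmission, 12 (1976), no. 2.

## A On the convex penalty

The penalty is bounded independently of $M$, but it is strongly curved in the cumulative mass at each end of a heavy cell. We use the notation of Lemma 2.1. The elementary facts about divergences used here and above can be found in [10].

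**Lemma A.1** *The function $G_{\mathcal G}$ is convex and continuously differentiable on the simplex. Let the node $b$ be an end of a cell $J$ with $\pi(J)\ge2\delta$, and let $q=\pi_1+\dots+\pi_b\in[1/3,2/3]$. Then, for every probability vector $\pi'$,*

$$D_G(\pi',\pi)\ge\delta^{-1}\,\mathrm{kl}(q'\|q),\qquad q'=\pi'_1+\dots+\pi'_b.$$

**Proof** The function $\psi(x,Q)=(x-\delta)_+^2(8+Q^2)$ is continuously differentiable on $[0,1]^2$ and vanishes for $x\le\delta$. Where $y=x-\delta>0$, its second derivative in the direction $(\alpha,\beta)$ is

$$2(8+Q^2)\alpha^2+8yQ\alpha\beta+2y^2\beta^2\ge2\alpha^2+y^2\beta^2. \tag{A.1}$$

Here we used $8|yQ\alpha\beta|\le y^2\beta^2+16\alpha^2Q^2$ and $Q\le1$. Thus $\psi$ is convex. The penalty is $A$ times a sum of compositions of $\psi$ with linear maps, so it is convex too. Every cell contributes a nonnegative amount to $D_G$.

We keep only the contribution of $J$. Put $\alpha=\pi'(J)-\pi(J)$ and $\beta=Q_{\pi'}(J)-Q_\pi(J)$. On the segment $(1-t)\pi+t\pi'$ with $0\le t\le1/4$, the mass of $J$ is at least $3\delta/2$, so $y\ge\delta/2$. Taylor's formula and (A.1) give

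$$D_G(\pi',\pi)\ge A\int_0^{1/4}(1-t)\,dt\ \Bigl(2\alpha^2+\frac{\delta^2\beta^2}4\Bigr)\ge\frac{7A\delta^2}{256}\,(2\alpha^2+2\beta^2).$$

The difference $q'-q$ equals $\beta$ if $b$ is the right end of $J$, and $\beta-\alpha$ if it is the left end. In both cases $(q'-q)^2\le2\alpha^2+2\beta^2$. Finally,

$$\mathrm{kl}(q'\|q)\le\frac{(q'-q)^2}{q(1-q)}\le\frac92(q'-q)^2 .$$

Hence $D_G(\pi',\pi)\ge\dfrac{7A\delta^2}{1152}\,\mathrm{kl}(q'\|q)$. Since $A=200\,\delta^{-3}$, the coefficient exceeds $1/\delta$. □
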